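\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\clash}{\texttt{clash}}
\newcommand{\origin}{\texttt{origin}}
\DeclareMathOperator{\join}{join}
\DeclareMathOperator{\relu}{ReLU}

\title{Flooding Suffices for Asynchronous Neural Networks\\to Distinguish Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Faber and Wattenhofer's theorem that asynchronous message passing (AMP) with random delays distinguishes all non-isomorphic graphs. Their argument combines a contest for identifiers, a synchronizer, and a universality theorem for synchronous networks. We replace all three by flooding: nodes pass on the edges they know, each node is named after the first message it hears, and a duplicate causes a restart. We prove that (i) every run that ends leaves a copy of the graph at every node and that (ii) the run ends with probability one. The proof uses no outside results, and nodes need not know their degrees. For any given pair of graphs, a three-layer ReLU network computes the update function exactly.
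\end{abstract}

\section{Introduction}
Standard graph neural networks (GNNs) update all nodes in rounds, and there are non-isomorphic graphs that they cannot tell apart~\cite{xu}. Faber and Wattenhofer~\cite{amp} proposed AMP, in which a node handles one message at a time. Their main expressiveness result, Theorem~4.4 of~\cite{amp}, says that random message delays remove this limitation completely.

The obstacle is that nodes are anonymous and can only address all their neighbors at once. A node therefore cannot hand different names to different neighbors. We observe that ordinary flooding sometimes does this by accident, and that the nodes notice when it does not.

Consider a node $s$ with two leaves $u$ and $v$. Node $s$ sends its message number $1$. Leaf $u$ hears it, calls itself $1$, and replies. Now $s$ knows a new edge and reports it in its message number $2$. If this message overtakes the first on the way to $v$, then $v$ calls itself $2$ and all names differ. Otherwise $v$ also calls itself $1$. Then $s$ hears ``the first message of node $1$'' twice and starts over. The same rules work on every connected graph.

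This paper contributes the following.
\begin{itemize}
\item We give a five-line update function, with one type of message besides the initial one, that reconstructs any connected graph from any start node.
\item We derive the theorem from two short lemmas. The output is never wrong, and it depends on neither the delays nor the start node.
\item We show that a finite ReLU network performs the whole computation on any finite family of graphs. No Turing-complete layers are assumed.
\end{itemize}

\section{Related Work}
AMP was later published under the name GwAC~\cite{gwac}. Our comparisons and theorem numbers refer to the arXiv version~\cite{amp}.

\textbf{The original proof.} The argument in~\cite{amp} has three stages. First, the neighbors of a center compete for identifiers, using eleven transition rules and four message types, and the role of center is passed through the graph. Second, a synchronizer with six rules and two more message types simulates a GNN. Both stages use node degrees. Third, the argument invokes Loukas's theorem~\cite{loukas} that GNNs with identifiers, Turing-complete layers, and enough depth and width compute every computable function of a connected graph. We keep two ideas from the first stage: races between messages break symmetry, and failed attempts are repeated under a new number.

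\textbf{Naming anonymous nodes.} Our names are closest to those of the protocol \emph{Delegate} of Michail, Chatzigiannakis, and Spirakis~\cite{mcs}, where a named node builds new names from its own name and a counter. That protocol sends a different message to each neighbor, which AMP cannot do. The same authors show that deterministic naming is impossible with synchronous broadcast, even with a leader. Retrying after a detected collision is a classical device, used for example by Itai and Rodeh~\cite{ir}.

\textbf{Learning the whole graph.} Collecting the edges of a graph with identifiers by flooding is standard~\cite{peleg}, and it is also the idea behind Loukas's theorem. Random initial features~\cite{abboud} supply identifiers directly, but AMP nodes see neither random numbers nor the values of the delays. Martinkus et al.~\cite{agent} distinguish graphs with an agent that traverses them. A traversal appears in our analysis too, but no node has to organize it.

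These works suggest a question: can the flood that collects the graph also create the names it needs?

\section{The Asynchronous Model}
Graphs are finite, simple, and undirected. Each node $v$ has a feature vector $x_v$, and isomorphisms preserve features. We use the model of~\cite{amp}.

\textbf{Messages.} All nodes share a deterministic update function $f$. Given a state and one received message, $f$ returns a new state and at most one message. A copy of that message goes to every neighbor, and receivers are not told the sender. A run begins when an arbitrary start node $s$ receives the special message \origin. It \emph{ends} when no copy is in transit.

\textbf{Delays.} Each copy has an independent delay, uniform in $[0,1]$, so messages may overtake each other.\footnote{The identifier lemma of~\cite{amp} needs overtaking as well. Without it, all leaves of a star started at its center would receive the same sequence of messages.} Simultaneous arrivals are handled in any order.

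\textbf{Output.} A readout function is applied to the final state of $s$. One run will suffice for a connected graph. Since no run can leave the component of $s$, for general graphs we make one run from each node, as in Section~5.1 of~\cite{amp}, and pool the results into a multiset.

\section{Expressiveness of AMP}
\subsection{AMP can reconstruct a connected graph}
Let $G=(V,E)$ be connected, with $n$ nodes. Names are finite sequences of positive integers. We write $\varepsilon$ for the empty sequence and $b\cdot i$ for the sequence $b$ followed by $i$.

Besides its feature $x$, a node stores an attempt number $t$, a name $a$, a count $k$ of sent messages, a set $S$ of stamps it has heard, and a set $M$ called its \emph{map}. A map holds node items (name, feature), edge items $\{\text{name},\text{name}\}$, and possibly the flag \clash. Initially $t=k=0$ and $a$, $S$, $M$ are empty. A node enters attempt $t'$ under the name $c$ by executing
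\[
\join(t',c):\qquad t\gets t',\quad a\gets c,\quad k\gets 0,\quad S\gets\emptyset,\quad M\gets\{(c,x)\}.
\]
A message $(t',b,i,M')$ lists the sender's attempt, name, count, and map. Its \emph{stamp} is $b\cdot i$. Table~\ref{tab:f} defines $f$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}cll@{}}
\toprule
Line & Condition & Action\\\midrule
1 & $t'>t$ & $\join(t',\,b\cdot i)$\\
2 & $b\cdot i\in S$ & add \clash\ to $M$\\
3 & always & $S\gets S\cup\{b\cdot i\}$ and $M\gets M\cup M'\cup\{\{a,b\}\}$\\
4 & $a=\varepsilon$ and $\clash\in M$ & $\join(t+1,\,\varepsilon)$\\
5 & $t$ or $M$ has changed & $k\gets k+1$, then send $(t,a,k,M)$\\\bottomrule
\end{tabular}
\caption{The update function. A message $(t',b,i,M')$ is discarded if $t'<t$. Otherwise the five lines are applied in order. On \origin, a node executes $\join(1,\varepsilon)$ and then line~5.}
\label{tab:f}
\end{table}

When an attempt is fixed, we write $a_v$ for the name under which $v$ joins it. Two facts can be read off the table.
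\begin{itemize}
\item[(A)] Only $s$ opens attempts, and in each attempt only $s$ is named $\varepsilon$. A node named $b\cdot i$ has a neighbor named $b$ that joined the attempt earlier. On joining, $v$ sends a message with stamp $a_v\cdot 1$.
\item[(B)] The only possible items in an attempt are $(a_v,x_v)$ for $v\in V$, $\{a_u,a_v\}$ for $uv\in E$, and \clash. Successive messages of a node in one attempt carry strictly growing maps. So each node sends at most $n+|E|+1$ messages per attempt.
\end{itemize}

\begin{lemma}\label{lem:correct}
If the run ends, then the final names $a_v$ are distinct, and every node holds the map
\[
\{(a_v,x_v):v\in V\}\;\cup\;\{\{a_u,a_v\}:uv\in E\}.
\]
\end{lemma}
\begin{proof}
By line~5, every node with $t\ge1$ has sent its final pair $(t,M)$ to all its neighbors. As $G$ is connected, all nodes end in the same attempt by line~1, and then with the same map by line~3. This map contains every node item. It contains every edge item because every node has heard from each neighbor in this attempt. It does not contain \clash, since $s$ would have opened another attempt. By (B), it contains nothing else.

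Suppose that two nodes share a name, and choose a shortest shared name. By (A), it has the form $b\cdot i$, and each of the two nodes has a neighbor named $b$. Since $b$ is shorter, only one node $u$ has this name. So $u$ hears the stamp $b\cdot i\cdot 1$ from both nodes and adds \clash\ to its map, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ends}
The run ends with probability one.
\end{lemma}
\begin{proof}
As long as the names in an attempt are distinct, so are the stamps of its messages, and no \clash\ arises in it. An attempt that gives all nodes distinct names is therefore the last one. By (B), a run with finitely many attempts ends.

Fix a depth-first tour $s=w_0,w_1,\dots,w_L=s$ of a spanning tree, where $L=2(n-1)$. Draw all delays in advance: let $D_{t,j,v}$ be the delay to be used if the $j$-th message sent in attempt $t$, counted over all senders, has a copy for $v$. Call $t$ \emph{lucky} if
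\[
D_{t,j,w_j}<\tfrac1{4n}\quad\text{and}\quad D_{t,j,v}>\tfrac12\qquad\text{for all } 1\le j\le L \text{ and } v\ne w_j .
\]
For $t=1,2,\dots$ these events are independent and have the same positive probability. So almost surely some $t$ is lucky. If this attempt is never opened, there are only finitely many attempts. Otherwise we show that it gives all nodes distinct names. We can ignore messages of older attempts, since a node erases their effects when it joins and discards them afterwards.

Measure time from the opening of the attempt. We claim for $j=0,\dots,L$ that the first $j$ deliveries follow the tour, that the nodes visited so far have distinct names, and that $w_j$ sends message $j+1$ by time $j/(4n)$. This holds for $j=0$. If it holds for $j-1$, then message $j$ reaches $w_j$ before time $j/(4n)<1/2$. Every other copy in transit arrives after time $1/2$, so this is the next delivery. There are two cases.
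\begin{itemize}
\item The tour descends to a new node $w_j$. This node joins, takes the stamp of message $j$ as its name, and sends. The name is new, because the earlier names are $\varepsilon$ and stamps of earlier messages.
\item The tour returns from $w_{j-1}$ to its parent $w_j$. The parent has received nothing since $w_{j-1}$ joined, so its map lacks the node item of $w_{j-1}$. Message $j$ contains this item. Hence the parent's map grows and it sends.
\end{itemize}
This proves the claim. The tour visits every node, so all names are distinct.
\end{proof}

\subsection{AMP can distinguish all graphs}
The two lemmas give the theorem of Faber and Wattenhofer.

\begin{theorem}\label{thm:main}
Any two non-isomorphic graphs are distinguished by AMP with random message delays. More precisely, there are an update function and a readout, the same for all graphs, such that every run ends with probability one and two graphs have equal outputs if and only if they are isomorphic. For connected graphs, one run from any start node suffices.
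\end{theorem}
\begin{proof}
Use Table~\ref{tab:f}, and read out the isomorphism type of the graph described by the map, for example as its lexicographically first pair of adjacency matrix and feature list. By Lemmas~\ref{lem:correct} and~\ref{lem:ends}, a run ends almost surely and then returns the type of the component of its start node. This settles the connected case. With one run from each node, a graph with $r$ components of type $C$ returns $C$ exactly $r\,|V(C)|$ times. So the pooled output and the isomorphism type of the graph determine each other.
\end{proof}

On a fixed pair of graphs, $f$ is a finite table together with the attempt counter. Appendix~\ref{app:weights} turns this into exact ReLU weights. If nodes know their degrees, as they do in~\cite{amp}, they can also recognize when their map is final; see Appendix~\ref{app:final}.

Lemma~\ref{lem:correct} gives each node a unique identifier and its own position in $G$. Other readouts therefore compute any computable invariant of $G$ or of a node in $G$. The uniform distribution is not essential either. For independent, identically distributed delays in $(0,\infty)$ whose support contains $0$, choose $c>0$ with $\Pr[\text{delay}>c]>0$, and replace $1/2$ and $1/(4n)$ by $c$ and $c/(2n)$ in the proof of Lemma~\ref{lem:ends}.

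\section{Conclusion and Impact Statement}
We proved that AMP distinguishes all graphs by analyzing one flooding protocol. A shortest duplicate name is always exposed at a common neighbor, and a flood that happens to follow a depth-first tour creates no duplicates. The simulation of synchronous GNNs in~\cite{amp} is a separate result that this theorem does not need.

\textbf{Impact Statement.} Like the original theorem, ours concerns expressiveness and makes no claim about running time or training. Our argument bounds the expected number of attempts only by $2^{O(n^2)}$. It does not recover the $O(k\cdot6^k)$ time stated in the auxiliary Lemma~4.2 of~\cite{amp} for naming a star of degree $k$.

\appendix
\section{Weights}\label{app:weights}
Fix a finite family of graphs, such as a pair to be distinguished. We show that ReLU networks compute $f$ and the readout exactly on all runs on these graphs. We use that one hidden layer can compute any function on a finite set of vectors: project the set injectively onto a line and interpolate piecewise linearly.

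By (A) and (B), names have fewer than $n$ entries, and all entries and counts are at most $n+|E|+1$. So only finitely many tuples $(a,k,S,M)$ and $(b,i,M')$ occur. Number them by integers $q$ and $r$, respectively. A state is now a vector $(x,t,q)$ and a message is a vector $(t',r)$. We give \origin\ its own number $r$ and set its $t'=1$.

The first hidden layer passes on its inputs, using $z=\relu(z)-\relu(-z)$. It also provides $\relu(t'-t)$ and
\[
\sigma=\relu(t'-t+1)-\relu(t'-t-1)-1,
\]
which is the sign of the integer $t'-t$. The tuple $(x,q,r,\sigma)$ takes finitely many values. It determines the new $q$, the outgoing $r$, the bit that says whether to send, and the bit $\beta$ that says whether line~4 applies. A second hidden layer therefore computes all four. The attempt number of the new state and of the outgoing message is $t+\relu(t'-t)+\beta$, which the linear third layer forms.

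The readout depends only on $q$. One hidden layer maps $q$ to the one-hot vector of the component's type, and summing these vectors pools the runs.

\section{Recognizing the Final Map}\label{app:final}
This section is not needed for Theorem~\ref{thm:main}. Let $G$ be connected, and suppose that $x_v$ includes the degree of $v$. Call a nonempty map \emph{full} if, for each of its node items $(c,x)$, the number of its edge items containing $c$ equals the degree recorded in $x$. The final map is full by Lemma~\ref{lem:correct}. We show that, conversely, any full map $M$ held by a node is the final map. The node may then report its output at once.

Consider the attempt of $M$. By induction over deliveries, every map of this attempt contains the node item of $s$ and a node item for each name in its edge items. Call a node \emph{good} if it joins the attempt, no other node ever takes its name in the attempt, and its node item is in $M$. Then $s$ is good.

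Let $u$ be good. The $\deg(u)$ edge items of $M$ that contain $a_u$ all come from edges at $u$. So all neighbors of $u$ have joined, their names are distinct, and these names occur in $M$. By (A), every node named $a_u\cdot i$ is one of these neighbors, so it is good. By induction on the length of names, every node that joins is good. Since all neighbors of a good node have joined and $G$ is connected, every node is good. Thus the names are distinct, the attempt is the last one, and $M$ already contains every node item and every edge item.

\end{document}
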